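\documentclass[12pt,draftclsnofoot,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\bc}{\bm{c}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\br}{\bm{r}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\blambda}{\bm{\lambda}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\bLambda}{\bm{\Lambda}}
\newcommand{\bC}{\bm{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{CSMA over Markovian Channels:\\ Optimality and Uniqueness from One Cut Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In channel-aware CSMA, each link chooses its backoff and holding rates from its current channel capacity. Yun, Shin and Yi showed that, for finite irreducible Markov channels and any interference graph, every strictly admissible load can be stabilized when the ratio of these rates is exponential in the capacity. They also stated the converse: the capacity in the exponent cannot be replaced by any continuous function of it other than a nonzero multiple, if optimality is to hold for all graphs and channels. This paper gives a short, self-contained proof of both statements. The Markov chain tree theorem and the counting of arborescences are replaced by one balance equation, written across a cut chosen so that all its terms are non-negative. One kind of term gives optimality, with explicit rates. The other gives uniqueness, with no assumption on how fast the algorithm runs.
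\end{abstract}

\section{Introduction}

\subsection{Motivation}

Links that share a wireless medium must decide when to transmit. The Max-Weight rule \cite{TE92} does so without loss of throughput, but needs global coordination. For static channels, carrier sense multiple access (CSMA) attains the same throughput with little or no coordination \cite{JW10,JSSW10,RSS09}. Its analysis starts from the fact that the schedule is a reversible Markov chain with a product-form stationary distribution.

Reversibility is generally lost when the links react to a changing channel. Yun, Shin and Yi \cite{YSY13} nevertheless determined the achievable rate region of such channel-aware CSMA (A-CSMA). Their main result is that exponential dependence on the channel capacity is optimal, and is the only optimal choice in a natural family. To prove optimality, they expand the stationary distribution over the arborescences of the joint schedule--channel graph, identify the leading terms with a product form, and estimate the rest. The purpose of this paper is to show that no formula for the stationary distribution is needed.

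\subsection{Our Contribution}

Fix a channel state, and define the \emph{potential} of a schedule as its true conditional probability divided by its product-form weight. The net flow of probability due to CSMA moves always runs from higher to lower potential. Hence the schedules below a given potential can only gain probability through these moves, and all that they gain must leave when the channel changes. Every inflow is therefore bounded in terms of the channel speed. This is Lemma~\ref{lem:cut}, and it has two uses.

\smallskip
\noindent{\bf\em C1 -- Optimality.} The bound on the inflow from a neighboring schedule shows that the potential is nearly constant when CSMA is fast. This proves \cite[Theorem 3.1]{YSY13} in its full generality (see Theorem~\ref{thm:opt}). For $n$ links and a fixed additive margin in the load, the rates we use are singly exponential in $n$, relative to the channel speed. Those prescribed in \cite{YSY13} are doubly exponential.

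\smallskip
\noindent{\bf\em C2 -- Uniqueness.} The bound on the inflow from another channel state shows, on a network of three links, that a nearly optimal algorithm must give the better of two competing schedules the larger weight. This proves \cite[Theorem 3.2]{YSY13} (see Theorem~\ref{thm:uniq}). The argument in \cite[Section III-D]{YSY13} computes service rates from the product form, although the theorem also covers slow algorithms, for which that form need not hold even approximately. Our proof covers all rates.

\smallskip
Besides calculus, we use only the balance equations and the ergodic theorem for finite irreducible Markov chains. The further results of \cite{YSY13}, on adaptive algorithms and limited backoff rates, are not treated here.

\subsection{Related Work}

The model and both theorems come from \cite{YSY13}; all comparisons and statement numbers refer to the arXiv version. Its approach through the Markov chain tree theorem \cite{AT89} appeared earlier, for on--off channels, in \cite{YSY12}. Other work on CSMA with fading concerns fully connected networks \cite{LE12,KL16} or a signal-to-interference model \cite{SGJ15}. We know of no other published proof of the two theorems.

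Several ingredients below are borrowed. Choosing the weights by optimizing a log-partition function over the non-negative orthant is the method of Jiang and Walrand \cite{JW10}. It was made quantitative in \cite{JSSW10} and averaged over channel states in \cite{YSY13}; Lemma~\ref{lem:weights} is a shortened form of it. Testing uniqueness on a star near its maximum total throughput, and ending with Cauchy's functional equation, is the plan of \cite{YSY13}.

Flow balance across a cut and the electrical view of reversible chains are classical \cite{Kelly79,LP16}. So is cutting along a level set of the voltage to see that no edge carries more than the total current. What we add is the use of that cut inside one channel state of the non-reversible chain. Convergence to the product form as CSMA speeds up also follows from the theory of two-time-scale chains \cite{YZ98}, or from compactness. Such a limit statement supplies neither an explicit rate nor the control of slow algorithms that uniqueness requires.

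\section{Model and Preliminaries}

\subsection{Network Model}

The links $1,\dots,n$ are the vertices of an interference graph $G$. A \emph{schedule} is the indicator vector $\bsigma\in\{0,1\}^n$ of an independent set of $G$, and $\cI$ is the set of schedules. We write $\be_i$ for the $i$-th unit vector.

Capacities take values in $\cH=\{h_1,\dots,h_m\}$, where $0<h_1<\dots<h_m=1$. The channel state $\bc(t)=[c_i(t)]$ is an irreducible continuous-time Markov chain on $\cH^n$, with transition rates $\gamma^{\bc\to\bd}$ and stationary distribution $[\pi_{\bc}]$. We call $(\cH,\bgamma)$ a \emph{channel}. Its \emph{speed} is
\[
\psi=\max_{\bc}\sum_{\bd\ne\bc}\gamma^{\bc\to\bd}.
\]

Link $i$ receives a finite amount of work $A_i(t)$ by time $t$, and $A_i(t)/t\to\lambda_i>0$ almost surely. Its queue starts empty and has length $Q_i(t)=A_i(t)-D_i(t)\ge0$. Under the schedule process $\bsigma(t)$, its actual and potential departures are
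\[
D_i(t)=\int_0^t\sigma_i(u)c_i(u)\mathbf 1_{\{Q_i(u)>0\}}\,du,
\qquad
\widehat D_i(t)=\int_0^t\sigma_i(u)c_i(u)\,du .
\]

\subsection{Rate Region and Metric}

The capacity region $\bC\subset[0,1]^n$ consists of the vectors $\blambda'$ of the form
\begin{equation}\label{eq:cap}
\lambda_i'=\sum_{\bc}\pi_{\bc}\sum_{\bsigma\in\cI}\alpha_{\bc}(\bsigma)\,c_i\sigma_i ,
\end{equation}
where each $\alpha_{\bc}$ is a probability distribution on $\cI$. The set $\bLambda^o$ of \emph{strictly admissible} arrival rates consists of those $\blambda$ that are strictly smaller, in every coordinate, than some $\blambda'\in\bC$. An algorithm is \emph{rate-stable} if $D_i(t)/t\to\lambda_i$ almost surely for all $i$.

\subsection{Channel-aware CSMA}

An A-CSMA algorithm is given by functions $f_i,g_i:[0,1]\to(0,\infty)$. In channel state $\bc$, a silent link $i$ with no active neighbor becomes active at rate $f_i(c_i)$, and an active link $i$ falls silent at rate $g_i(c_i)$. Channel transitions leave the schedule unchanged. Thus $(\bsigma(t),\bc(t))$ is a finite irreducible Markov chain.

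Write its stationary distribution as $\pi_{\bc}\,p_{\bc}(\bsigma)$, so that $p_{\bc}$ is the true conditional distribution of the schedule. The service rate of link $i$ is
\[
s_i=\sum_{\bc}\pi_{\bc}\sum_{\bsigma\in\cI}p_{\bc}(\bsigma)\,c_i\sigma_i .
\]
The following standard fact is proved in the Appendix for completeness.

\begin{lemma}\label{lem:stable}
An A-CSMA algorithm is rate-stable if and only if $s_i\ge\lambda_i$ for all $i$.
\end{lemma}

Finally, the \emph{weight} and the \emph{potential} of a schedule in channel state $\bc$ are
\[
w_{\bc}(\bsigma)=\prod_{i:\,\sigma_i=1}\frac{f_i(c_i)}{g_i(c_i)},
\qquad
v_{\bc}(\bsigma)=\frac{p_{\bc}(\bsigma)}{w_{\bc}(\bsigma)} .
\]
With $Z_{\bc}=\sum_{\bsigma\in\cI}w_{\bc}(\bsigma)$, the product-form distribution is $w_{\bc}/Z_{\bc}$.

\section{Achievable Rate Region of A-CSMA}

For a continuous function $k:[0,1]\to\R_+$, the class EXP($k$)-A-CSMA consists of the algorithms that satisfy
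\[
f_i(x)/g_i(x)=e^{r_ik(x)}\qquad\text{for all $i$ and all $x\in[0,1]$},
\]
for some $\br\in\R^n$. The class with $k(x)=x$ is called EXP-A-CSMA.

\begin{theorem}[Optimality]\label{thm:opt}
For every graph $G$, channel $(\cH,\bgamma)$ and $\blambda\in\bLambda^o$, some EXP-A-CSMA algorithm is rate-stable.

More precisely, choose $\delta>0$ and $\blambda'\in\bC$ with $\lambda_i+2\delta\le\lambda_i'$ for all $i$. Then there is $\br\in\R_+^n$ with $\sum_ir_i\le\delta^{-1}\log|\cI|$ such that the algorithm
\[
f_i(x)=Re^{r_ix},\qquad g_i(x)=R
\]
is rate-stable for every $R>n\psi\,|\cI|^{1+1/\delta}/\delta$.
\end{theorem}

\begin{theorem}[Uniqueness]\label{thm:uniq}
Let $k:[0,1]\to\R_+$ be continuous. Suppose that for every graph $G$, channel $(\cH,\bgamma)$ and $\blambda\in\bLambda^o$, some EXP($k$)-A-CSMA algorithm is rate-stable. Then $k(x)=k(1)x$ with $k(1)>0$, and so EXP($k$)-A-CSMA $=$ EXP-A-CSMA.
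\end{theorem}

As in \cite{YSY13}, the set $\cH$ varies in the hypothesis of Theorem~\ref{thm:uniq}. It has to, since one channel sees only finitely many values of $k$.

\subsection{Proof of Theorem \ref{thm:opt}}

We use two lemmas, proved in the next two subsections. The first chooses $\br$.

\begin{lemma}\label{lem:weights}
Let $\blambda$ and $\delta$ be as in Theorem~\ref{thm:opt}. There is $\br\in\R^n_+$ with $\sum_ir_i\le\delta^{-1}\log|\cI|$ such that the weights $w_{\bc}(\bsigma)=\exp(\sum_jr_jc_j\sigma_j)$ satisfy
\begin{equation}\label{eq:ideal}
\sum_{\bc}\pi_{\bc}\sum_{\bsigma\in\cI}\frac{w_{\bc}(\bsigma)}{Z_{\bc}}\,c_i\sigma_i\ \ge\ \lambda_i+\delta
\qquad\text{for all }i.
\end{equation}
\end{lemma}

The second is the cut bound. Part (a) is used here, and part (b) is used for Theorem~\ref{thm:uniq}.

\begin{lemma}\label{lem:cut}
The following hold for every A-CSMA algorithm and every channel state $\bc$.
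\begin{itemize}
\item[(a)] If $\bsigma$ and $\bsigma+\be_i$ are schedules, then
\[
g_i(c_i)\,w_{\bc}(\bsigma+\be_i)\,\big|v_{\bc}(\bsigma+\be_i)-v_{\bc}(\bsigma)\big|\ \le\ \psi .
\]
\item[(b)] If $W=\{\bsigma\in\cI:v_{\bc}(\bsigma)<\theta\}$ for some $\theta$, and $\bd\ne\bc$, then
\[
\frac{\pi_{\bd}}{\pi_{\bc}}\,\gamma^{\bd\to\bc}\,p_{\bd}(W)\ \le\ \psi\,p_{\bc}(W).
\]
\end{itemize}
\end{lemma}

\noindent{\bf\em Proof of Theorem \ref{thm:opt}.}
Take $\br$ from Lemma~\ref{lem:weights}, and $f_i,g_i,R$ as in the theorem. Fix $\bc$. Since $w_{\bc}\ge1$, Lemma~\ref{lem:cut}(a) says that switching one link changes $v_{\bc}$ by at most $\psi/R$. Any two schedules are joined by at most $n$ switches within $\cI$: turn off the unwanted links, then turn on the missing ones. Some schedule has potential at least $1/Z_{\bc}$, because $\sum_{\bsigma}w_{\bc}(\bsigma)v_{\bc}(\bsigma)=1$. Hence every schedule satisfies
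\[
v_{\bc}(\bsigma)\ \ge\ \frac1{Z_{\bc}}-\frac{n\psi}{R}\ \ge\ \frac{1-\delta}{Z_{\bc}},
\]
where the last step uses $Z_{\bc}\le|\cI|\exp(\sum_ir_i)\le|\cI|^{1+1/\delta}$.

In other words, $p_{\bc}\ge(1-\delta)w_{\bc}/Z_{\bc}$. By \eqref{eq:ideal} and $\lambda_i+\delta\le1$,
\[
s_i\ \ge\ (1-\delta)(\lambda_i+\delta)\ \ge\ \lambda_i ,
\]
and Lemma~\ref{lem:stable} gives rate-stability. \done

\subsection{Proof of Lemma \ref{lem:weights}}

For $\br\in\R_+^n$, regard $Z_{\bc}$ as a function of $\br$ and put
\[
F(\br)=\sum_{\bc}\pi_{\bc}\log Z_{\bc}-\sum_i(\lambda_i+\delta)r_i .
\]
Every schedule satisfies $\log Z_{\bc}\ge\sum_ir_ic_i\sigma_i$. Averaging as in \eqref{eq:cap} gives $\sum_{\bc}\pi_{\bc}\log Z_{\bc}\ge\blambda'\cdot\br$, so $F(\br)\ge\delta\sum_ir_i$. Therefore $F$ has a minimizer $\br$ on $\R^n_+$, and
\[
\delta\sum_ir_i\le F(\br)\le F(\bm 0)=\log|\cI| .
\]
Increasing $r_i$ cannot decrease $F$ at this point, so $\partial F/\partial r_i\ge0$. This inequality is \eqref{eq:ideal}. \done

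\subsection{Proof of Lemma \ref{lem:cut}}

Let $q(\bsigma,\brho)$ be the rate of the move $\bsigma\to\brho$ in channel state $\bc$, and let $\kappa(\bsigma,\brho)=w_{\bc}(\bsigma)q(\bsigma,\brho)$. The function $\kappa$ is symmetric, because
\[
w_{\bc}(\bsigma)f_i(c_i)=w_{\bc}(\bsigma+\be_i)g_i(c_i).
\]
So the net flow from $\bsigma$ to $\brho$ is
\[
p_{\bc}(\bsigma)q(\bsigma,\brho)-p_{\bc}(\brho)q(\brho,\bsigma)
=\kappa(\bsigma,\brho)\big(v_{\bc}(\bsigma)-v_{\bc}(\brho)\big).
\]
Let $W=\{v_{\bc}<\theta\}$. In stationarity, the flows into and out of $W\times\{\bc\}$ are equal. After division by $\pi_{\bc}$, this reads
\begin{equation}\label{eq:cut}
\sum_{\bsigma\notin W,\ \brho\in W}\!\kappa(\bsigma,\brho)\big(v_{\bc}(\bsigma)-v_{\bc}(\brho)\big)
+\sum_{\bd\ne\bc}\frac{\pi_{\bd}}{\pi_{\bc}}\gamma^{\bd\to\bc}p_{\bd}(W)
=p_{\bc}(W)\sum_{\bd\ne\bc}\gamma^{\bc\to\bd}.
\end{equation}
By the choice of $W$, every term on the left is non-negative. Each is therefore at most $\psi\,p_{\bc}(W)$. For the terms of the second sum, this is (b). For (a), we may assume that the two potentials differ. Taking $\theta$ to be the larger one makes the left side of (a) a term of the first sum. \done

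\subsection{Proof of Theorem \ref{thm:uniq}}

Take three links, with edges $\{1,2\}$ and $\{1,3\}$. For $m\ge3$, let $\cH=\{1/m,2/m,\dots,1\}$ and $\gamma^{\bc\to\bd}=1$ for all $\bc\ne\bd$. With $N=m^3$, we have $\pi_{\bc}=1/N$ and $\psi=N-1$.

The total rate $\bc\cdot\bsigma$ is maximized by
\[
\brho(\bc)=\begin{cases}(1,0,0)&\text{if }c_1>c_2+c_3,\\ (0,1,1)&\text{otherwise.}\end{cases}
\]
Call $\bc$ \emph{untied} if $c_1\ne c_2+c_3$. In an untied state, every other schedule loses at least $1/m$. Both values of $\brho(\bc)$ occur at untied states, namely at $(1,1/m,1/m)$ and $(1,1,1)$.

\smallskip
\noindent{\bf\em Step 1: the best schedule is nearly always used.}
The vector $\blambda'\in\bC$ given by $\lambda_i'=N^{-1}\sum_{\bc}c_i\rho_i(\bc)$ has positive entries with sum at most $2$. Let $\varepsilon=1/(4mN^2)$. Then $(1-\varepsilon)\blambda'\in\bLambda^o$, so some EXP($k$)-A-CSMA algorithm, with parameter $\br$, is rate-stable for this load. By Lemma~\ref{lem:stable},
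\[
\frac1N\sum_{\bc}\sum_{\bsigma\in\cI}p_{\bc}(\bsigma)\ \bc\cdot\big(\brho(\bc)-\bsigma\big)
=\sum_i(\lambda_i'-s_i)\le2\varepsilon .
\]
All terms on the left are non-negative. Thus, for every untied $\bc$,
\begin{equation}\label{eq:conc}
1-p_{\bc}(\brho(\bc))\le2\varepsilon mN=\frac1{2N}.
\end{equation}

\smallskip
\noindent{\bf\em Step 2: the best schedule outweighs its rival.}
Let $\bc$ and $\bd$ be untied with $\brho(\bc)\ne\brho(\bd)$. Put $W=\{v_{\bc}<v_{\bc}(\brho(\bc))\}$. This set omits $\brho(\bc)$, so Lemma~\ref{lem:cut}(b) and \eqref{eq:conc} give
\[
p_{\bd}(W)\le(N-1)\,p_{\bc}(W)<\tfrac12<p_{\bd}(\brho(\bd)).
\]
Hence $\brho(\bd)\notin W$, that is,
\[
\frac{p_{\bc}(\brho(\bd))}{w_{\bc}(\brho(\bd))}\ge\frac{p_{\bc}(\brho(\bc))}{w_{\bc}(\brho(\bc))}.
\]
By \eqref{eq:conc}, the left numerator is strictly smaller than the right one. Therefore $w_{\bc}(\brho(\bd))<w_{\bc}(\brho(\bc))$. Taking logarithms, we find that every untied $\bc$ satisfies
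\begin{equation}\label{eq:sign}
(c_1-c_2-c_3)\,\big(r_1k(c_1)-r_2k(c_2)-r_3k(c_3)\big)>0 .
\end{equation}
In particular, the second factor takes both signs. So $\br\ne\bm0$ and $k$ is not constant.

\smallskip
\noindent{\bf\em Step 3: $k$ is linear.}
For each $m$, scale $\br$ in \eqref{eq:sign} to unit length. Along a subsequence of $m\to\infty$, these vectors converge to a unit vector, again denoted by $\br$. As $k$ is continuous and the mesh of the grid tends to zero, this $\br$ satisfies \eqref{eq:sign} on all of $[0,1]^3$, with $\ge$ in place of $>$. Letting $c_1$ approach $c_2+c_3$ from both sides gives
\[
r_1k(x+y)=r_2k(x)+r_3k(y)
\]
for $x,y>0$ with $x+y<1$. By continuity, the same holds for $x,y\ge0$ with $x+y\le1$.

Setting $y=0$ shows that $(r_1-r_2)k$ is constant, so $r_1=r_2$. Likewise $r_1=r_3$. Since $\br\ne\bm0$, it follows that $k(x+y)=k(x)+k(y)$. Hence $k(x)=k(1)x$ for rational $x\in[0,1]$, and then for all $x\in[0,1]$ by continuity. Finally, $k(1)>0$ because $k$ is non-negative and not constant. The substitution $r_i\mapsto k(1)r_i$ identifies the two classes. \done

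\section{Conclusion}

For finite irreducible Markov channels, both the optimality of EXP-A-CSMA and its uniqueness among the classes EXP($k$)-A-CSMA with continuous $k$ follow from the cut equation \eqref{eq:cut}. Its first sum shows that a fast algorithm follows the product form. Its second sum shows that, on a three-link network, no choice of speeds can make up for weights that rank the two competing schedules wrongly.

\appendix

\noindent{\bf\em Proof of Lemma \ref{lem:stable}.}
By the ergodic theorem, $\widehat D_i(t)/t\to s_i$ almost surely. Since $D_i\le\widehat D_i$, rate-stability forces $\lambda_i\le s_i$.

Conversely, suppose that $\lambda_i\le s_i$, and write $A_i(t)-\widehat D_i(t)=(\lambda_i-s_i)t+\xi(t)$. Almost surely $\xi$ is locally bounded and $\xi(t)=o(t)$, so $\sup_{u\le t}|\xi(u)|=o(t)$. Given $t$, let $\tau=\sup\{u\le t:Q_i(u)=0\}$, and choose a time $u\in[\tau-1,\tau]$ with $Q_i(u)=0$. The queue is nonempty on $(\tau,t]$, so at most one unit of potential service is unused during $(u,t]$. Hence
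\[
Q_i(t)\le(\lambda_i-s_i)(t-u)+\xi(t)-\xi(u)+1\le2\sup_{u'\le t}|\xi(u')|+1=o(t).
\]
Thus $D_i(t)/t=(A_i(t)-Q_i(t))/t\to\lambda_i$. \done

\smallskip
\noindent{\bf\em Why $R$ is chosen after $\br$.}
This remark is not used in the proofs. Lemma 3.2 of \cite{YSY13} asserts that $Z_{\bc}v_{\bc}$ is close to $1$ once all CSMA rates exceed a threshold that does not involve $\br$. No such threshold exists.

Take two interfering links, $\cH=\{1/2,1\}$, and $\gamma^{\bc\to\bd}=1$ for all $\bc\ne\bd$. Let $g_i=R$ and $f_i(x)=Re^{rx}$ with $r\ge0$. Let $P=\frac14\sum_{\bd}p_{\bd}$ be the stationary distribution of the schedule. Balance across $\{\bsigma=\be_1\}$ gives $P(\be_1)\ge P(\bm0)$, so $P(\be_1)\ge1/3$ by symmetry. Balance at the state $(\be_1,\bc)$ then gives
\[
(R+4)\,p_{\bc}(\be_1)\ge4P(\be_1)>1 .
\]
For $\bc=(1/2,1)$, however, $w_{\bc}(\be_1)/Z_{\bc}\le e^{-r/2}$. So for any fixed $R$, we have $Z_{\bc}v_{\bc}(\be_1)\to\infty$ as $r\to\infty$. The optimality theorem is unaffected, because $\br$ can be fixed first, as in the proof above.

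\end{document}
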